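\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\len}{len}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmem}{t_{\mathrm{mem}}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hk}{\widehat\kappa}

\title{Learning non-Markovian open quantum systems\\ below a coupling threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

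\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that learns the dynamics of $n$ qubits coupled to a hidden many-body environment, without assuming that the qubits obey a master equation. The environment has any number of finite-dimensional sites and starts in a product state. The joint dynamics is local and may depend on time. We assume weak coupling: on interaction graphs of bounded degree, the coupling strength times the memory time of a hidden site must lie below a constant. If a time step is any fixed fraction of the memory time, then $\mathrm{poly}(nT/\eps)$ non-adaptive, ancilla-free Pauli experiments give a polynomial-size description that determines, to error $\eps$, the statistics of \emph{every} adaptive, entangled experiment lasting $T$ steps. As the coupling decreases, the exponent tends to $2$, which is optimal for these Pauli experiments. The classical runtime is polynomial if the interaction graph is known and quasi-polynomial otherwise. A threshold is unavoidable: at a larger constant coupling, every algorithm needs $\Omega(2^n)$ experiments.

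The algorithm replaces the Lindbladian by the cumulants of the process, which it learns to constant local accuracy from $O(\log nT)$ experiments. We show that, for any process, the cumulants control the worst-case error with no dimension factor. The same method learns noise with a finite correlation range and high single-qubit fidelity in diamond norm, and high-temperature Gibbs states with hidden sites in trace norm. The learned description need not be completely positive in general. When single-qubit depolarizing noise dominates the correlations, we turn it into an efficient physical simulator.
\end{abstract}

\tableofcontents

\section{Introduction}

The Lindblad equation is the standard model of an open quantum system, and there are now nearly optimal algorithms for learning it. Lewis, Tang and Wright~\cite{LTW} recover a local, bounded-degree Lindbladian of unknown structure from $O(\log(n)/\eps^2)$ randomized Pauli experiments; see also~\cite{Arad,Mobus}.

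The Lindblad equation is, however, an approximation. One derives it by assuming that the environment is weakly coupled and forgets quickly, and then keeping the leading order. The discarded terms are small for each qubit and each time step, but an experiment on $n$ qubits lasting $T$ steps accumulates $nT$ of them. Even an exactly known Lindbladian therefore need not predict what a large device does.

We ask whether weak coupling and short memory already make the \emph{exact} dynamics learnable. There is then no generator on the qubits to estimate. The joint generator is not identifiable from the qubits, and the environment's memory has dimension exponential in $n$. We show that the answer is nevertheless yes, and that it becomes no at a larger constant coupling.

We now state the problem. A \emph{$k$-local system} has $n$ qubits and finitely many \emph{hidden sites}, each of arbitrary finite dimension. We call both kinds \emph{sites}. Together they evolve under a piecewise continuous Lindbladian
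\begin{equation}\label{eq:model}
\cL(t)=\sum_{x}\cL_x(t)+\sum_{e}\cL_e(t),\qquad \norm{\cL_e(t)}_\diamond\le g_e .
\end{equation}
Here $\cL_x(t)$ is a Lindbladian of any strength on the site $x$. Each \emph{coupling} $\cL_e(t)$ is a Hermiticity-preserving map on a set $e$ of at most $k$ sites, for instance a Hamiltonian term. Hidden sites may be coupled to one another. In every run they start in the same unknown product state. The system has \emph{memory time} $\tmem$ if, for every hidden site $x$ and every interval of length $\tmem$, the evolution under $\cL_x$ alone is within diamond distance $1/2$ of a replacement channel $\rho\mapsto\tr(\rho)\sigma$.

The learner may act instantaneously on the qubits at times $0,\tau,\dots,T\tau$, and never has access to a hidden site. This defines a $T$-step \emph{process} $\cP$, also called a comb or a process tensor~\cite{GW,CDP,Pollock}. It has $M=nT$ \emph{locations}, one for each qubit and step; we assume $M\ge2$. We measure error in the \emph{strategy norm} $\norm{\cdot}_\str$. This is the largest error in the expectation of a $[-1,1]$-valued outcome, over all experiments with ancillas and arbitrary operations between the steps. For $T=1$ it is the diamond norm.

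\subsection{Results}

For $\theta\in(0,1)$, define the \emph{strength} of a system by
\begin{equation}
\sigma_\theta=\Big\lceil\frac{\tmem}{\tau}\Big\rceil\cdot\max_x\sum_{e\ni x}(\tau g_e)^\theta .
\end{equation}
We describe a process by its \emph{cumulants} $\kappa(a)$, defined in Section~\ref{sec:cumulants}. The index $a$ assigns input and output Paulis to a set $\supp a$ of locations, and $\kappa(a)$ is their connected correlation. The cumulants thus record which qubits are correlated at which times. In analogy with~\cite{LTW}, put
\begin{equation}
\norm{\kappa}_{B_1}=\max_v\sum_{a:\,v\in\supp a}|\kappa(a)| .
\end{equation}
Any list $\hk$ of estimated cumulants defines a hypothesis $\cP_{\hk}$ by an explicit formula.

\begin{theorem}[Learning weakly coupled open systems]\label{thm:main}
Fix $k$ and $\theta\in(0,1)$. There are a constant $c>0$ and an algorithm with the following guarantees, for every $k$-local system with $\sigma_\theta\le c$ and every $\eps\in(0,1)$. The algorithm need not know the couplings or the hidden sites.
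\begin{enumerate}
\item (Structure) From $O(\eps^{-2/(1-\theta)}\log M)$ experiments, it outputs $\hk$ such that $\norm{\hk-\kappa}_{B_1}\le\eps$ with probability $0.99$.
\item (Worst-case accuracy) From $O((M/\eps)^{2/(1-\theta)}\log M)$ experiments, it outputs $\hk$ such that, with probability $0.99$, $\hk$ has $\mathrm{poly}(M/\eps)$ nonzero entries and $\norm{\cP_{\hk}-\cP}_\str\le\eps$.
\item (Quantum measurements) An experiment is one run of $\cP$ in which each qubit is prepared in a random Pauli eigenstate before each step and measured in a random Pauli basis after it.
\item (Classical overhead) The runtime is $M^{O(\log(2/\eps))}$ for item 1 and $M^{O(\log(M/\eps))}$ for item 2. It is $\mathrm{poly}(M/\eps)$ if the algorithm is given a constant bound on $\tmem/\tau$ and a bounded-degree hypergraph on the sites that contains the couplings.
\end{enumerate}
\end{theorem}

The constant $c$ is independent of $n$, $T$ and the dimensions of the hidden sites. In particular, the total effect of the environment on a run may be large. The hypothesis $\cP_{\hk}$ need not be completely positive, and we do not claim that its predictions can always be computed efficiently. Theorem~\ref{thm:sim-intro} below gives a regime in which it can be implemented.

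Say that a system has \emph{degree} $d$ if each site belongs to at most $d$ couplings, and write $g=\max_e g_e$.

\begin{corollary}[Bounded degree]\label{cor:degree}
Fix $k$ and $d$. There is $c_{k,d}>0$ such that, for every fixed ratio $\tmem/\tau\ge1$, systems with $g\tmem\le c_{k,d}$ can be learned to error $\eps$ in strategy norm from $\mathrm{poly}(M/\eps)$ experiments. For every fixed ratio and every $\alpha>0$, the number of experiments is $O((M/\eps)^{2+\alpha}\log M)$ once $g\tmem$ is below a smaller constant.
\end{corollary}

Theorem~\ref{thm:main} also covers sufficiently weak two-body couplings that decay as $\mathrm{dist}^{-\gamma}$ on a $D$-dimensional lattice, for every $\gamma>D$: take $\theta\in(D/\gamma,1)$. Our lower bound shows that a condition on $g\tmem$ is necessary.

\begin{theorem}[Lower bound above the threshold]\label{thm:lower}
Let $n\ge3$, $g,\tau>0$ and $T\ge16/(g\tau)$. There is a family of two-local, degree-three systems on a ring, with couplings at most $g$ and $g\tmem=16$, for which learning $\cP$ to error $1/3$ in strategy norm with probability $2/3$ requires at least $2^n/3$ runs. This holds for adaptive learners with quantum memory.
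\end{theorem}

We prove two further limitations in Section~\ref{sec:lower}. Randomized Pauli experiments require $\Omega(M^2/\eps^2)$ runs even with no couplings. Also, achieving item 1 in polynomial time with no knowledge of the graph would solve $w$-sparse parity with noise in quantum time $2^{O(w)}\mathrm{poly}(n)$.

The method applies without any microscopic model. Say that a process has \emph{dependency degree} $d$ if there is a graph of degree at most $d$ on its locations such that disjoint sets with no edge between them are uncorrelated (Section~\ref{sec:prelim}).

\begin{theorem}[Learning high-fidelity noise of finite range]\label{thm:fidelity}
Fix $d$ and $\theta\in(0,1)$. There is $p>0$ such that items 1--3 of Theorem~\ref{thm:main} hold for every process of dependency degree $d$ whose single-location marginals each have process fidelity at least $1-p$ with some unitary. The runtime is polynomial if the dependency graph is known and quasi-polynomial otherwise.
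\end{theorem}

A qubit channel has \emph{floor} $q$ if it completely depolarizes with probability $q$ and otherwise applies some channel.

\begin{theorem}[Physical simulation under a noise floor]\label{thm:sim-intro}
Fix $k$, $\theta\in(0,1)$ and $q\in(0,1/2]$. Suppose that the on-site evolution of every qubit over every step has floor $2q$, and that $\sigma_\theta$ is below a constant depending on $k,\theta,q$. Then the hypothesis in item 2 of Theorem~\ref{thm:main} can be taken to be a valid process, implemented in expected time $\mathrm{poly}(M/\eps)$ by single-qubit operations and classical feed-forward.
\end{theorem}

\begin{theorem}[Learning Gibbs states with hidden sites]\label{thm:gibbs}
Fix $k$ and $\theta\in(0,1)$. Let $H=\sum_eH_e$ be a $k$-local Hamiltonian on $n$ qubits and any hidden sites, with $\max_x\sum_{e\ni x}(\beta\norm{H_e})^\theta$ below a constant depending on $k,\theta$. Let $\rho$ be the marginal of $e^{-\beta H}/\tr e^{-\beta H}$ on the qubits. From Pauli measurements on $O((n/\eps)^{2/(1-\theta)}\log n)$ copies of $\rho$, one can find, with probability $0.99$, an expected polynomial-time procedure that prepares $\rho$ to error $\eps$ in trace norm. Finding it takes polynomial time if a bounded-degree hypergraph containing the terms is known, and quasi-polynomial time otherwise.
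\end{theorem}

\subsection{Technical overview}

\paragraph{What a generator is used for.}
A local Lindbladian has two useful properties. Its coefficients can be found from few-qubit data. Also, by Duhamel's formula, errors in the coefficients accumulate only additively in the evolution. We need a parametrization with both properties for processes that have no generator.

\paragraph{Cumulants.}
Our starting point is the local Fourier coefficients of~\cite{LTW}. These are the matrix entries of a marginal of the channel, in which the other qubits receive maximally mixed inputs and are discarded. That work undoes the marginalization, which it calls confusion, by inclusion--exclusion over larger supports. We instead keep the marginals and take their cumulants. The cumulant on a set of locations depends only on the marginal on that set, which gives the first property.

For the second, we encode the process as a polynomial $Z$ in a commutative ring where two variables at the same location multiply to zero. The cumulants are the coefficients of $\log Z$. An error $\Delta$ in $\log Z$ changes $Z$ by $(e^\Delta-1)Z$. Multiplying $Z$ by a monomial replaces a few locations by fixed maps and leaves a \emph{marginal of the true process} on all the others. That marginal is physical, so it has strategy norm one however large it is. Hence
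\[
\norm{\cP_{\hk}-\cP}_\str\le e^{\norm{\hk-\kappa}_1}-1
\]
for every process. Cumulants are average-case quantities, and this inequality converts them into a worst-case guarantee.

\paragraph{Few cumulants matter.}
We expand the joint evolution in space-time faults of two kinds: a coupling acts, or a hidden site fails to forget. Disconnected groups of faults factorize. Dobrushin's induction, carried out in our ring with an $\ell_\theta$ quasi-norm, then shows that the cumulants through any location are $\ell_\theta$-summable. Thresholding the empirical cumulants learns such a vector in $\ell_1$ norm without knowing its support.

\paragraph{The lower bound.}
With enough time to compute, the environment can compare the input with a secret string and reveal the result only through the parity of all $n$ outputs. All that remains for the learner is to guess the string.

\subsection{Related work}

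\paragraph{Lindbladian learning.}
Local Lindbladians are learned in~\cite{SF24,LTW,Arad,Mobus}, time-dependent ones in~\cite{SF25}, and sparse or general ones in~\cite{Ivashkov,ChenYu}. These works assume a master equation on the observed qubits. Under that assumption they recover the coefficients themselves, and for bounded degree the $\eps$-dependence of~\cite{LTW} is better than ours. Likewise, the high-temperature algorithms of~\cite{HKT,LTW} recover the Hamiltonian, but require every site to be observed.

\paragraph{Non-Markovian learning.}
The closest work is that of Monta\~n\`a-L\'opez, Elben, Choi and Trivedi~\cite{MECT}. For a stationary Gaussian environment with known coupling operators, they learn the system Hamiltonian and a fixed number of derivatives of the memory kernels at time zero, from $O(\log n)$ samples. They do not need weak coupling. We allow non-Gaussian, interacting and time-dependent environments, and we learn the whole process in strategy norm. Practical reconstructions of multi-time processes appear in~\cite{White,LSA}, and online learning and shadow tomography of them in~\cite{Raza}.

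\paragraph{From local data to global channels.}
Efficient learning in diamond norm is known for shallow unitary circuits~\cite{Huang} and for Pauli channels whose errors form a Markov random field~\cite{FW,RSF}. Liu and Wild~\cite{LW} reconstruct one-dimensional channels with decaying conditional mutual information, in trace norm of the Choi state, and in diamond norm for Pauli channels. Hu et al.~\cite{Hu} learn mixed states that have a locally reversible preparation. We assume neither a Markov property nor reversibility. Cluster decompositions of noise are used as approximation schemes in~\cite{Govia,Setiawan}.

\paragraph{Techniques.}
Cumulant expansions of open dynamics go back to Kubo and van Kampen~\cite{Kubo,vK}, and our ring is a version of Ruelle's algebraic formalism~\cite{Ruelle}. Fault expansions for non-Markovian noise come from threshold theorems~\cite{TB,AGP}. We also use Dobrushin's induction~\cite{Dobrushin}, classical shadows~\cite{HKP,LLC}, and thresholding over $\ell_\theta$ balls~\cite{DJ}. Our simulator is in the spirit of the separable Gibbs sampler of~\cite{BLMT} and the recursive sampler of~\cite{AJ}. The exponential lower bound adapts the masking idea of private simultaneous messages~\cite{FKN}. Hiding a sparse parity in latent variables is a classical idea~\cite{BKM}.

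\subsection{Discussion}

Weak coupling and short memory suffice for learning an open system to all orders in the coupling. Our constants are far from practical and we have not optimized them. Several questions remain.
\begin{enumerate}
\item Can an efficiently implementable hypothesis be found without a noise floor?
\item The threshold in Corollary~\ref{cor:degree} does not depend on $\tau$, but the exponent grows as $\log(\tmem/\tau)$. Can continuous control be handled at polynomial cost?
\item Can one allow strongly interacting environments, or errors in state preparation and measurement?
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Processes and strategies}

Let $V=[n]\times[T]$ be the set of locations. Each location has an input qubit and an output qubit. A \emph{process} on $U\subseteq V$ consists of a memory with an initial state and, for each step $j$, a channel on the memory and the qubits of $U$ in step $j$. The memory is discarded at the end. Supplying all inputs in advance and collecting all outputs gives a channel on $|U|$ qubits, with which we identify the process.

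The \emph{marginal} $\cP^U$ is obtained by feeding $I/2$ into every location outside $U$ and discarding its output. It is a process on $U$. Disjoint sets $U,U'$ are \emph{uncorrelated} if $\cP^{U\cup U'}=\cP^U\otimes\cP^{U'}$.

A \emph{strategy} $S$ prepares the first inputs together with a workspace, applies channels between the steps, and ends by measuring an observable of norm at most one. Inserting a superoperator $\Psi_v$ at each location $v$ gives a number that is multilinear in the $\Psi_v$. This defines a linear functional $\langle S,\cdot\rangle$ on $M$-qubit superoperators, and we set $\norm{\mathcal X}_\str=\sup_S|\langle S,\mathcal X\rangle|$. Expanding each step in a product basis of superoperators shows that $\langle S,\cP\rangle$ is the expected outcome when $S$ interacts with $\cP$.

In the same way, for a process $\mathcal Q$ on $U$, the number $\langle S,\mathcal Q\otimes\bigotimes_{v\notin U}\Psi_v\rangle$ is obtained by composing channels with the maps $\Psi_v$. Submultiplicativity of the diamond norm gives
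\begin{equation}\label{eq:hybrid}
\Big\lVert\mathcal Q\otimes\bigotimes_{v\notin U}\Psi_v\Big\rVert_\str\le\prod_{v\notin U}\norm{\Psi_v}_\diamond .
\end{equation}

\subsection{Moments}

For $P,Q\in\{I,X,Y,Z\}$, let $\Phi_{P,Q}(\rho)=\tr(P\rho)\,Q/2$. Then $\norm{\Phi_{P,Q}}_\diamond\le1$, and $\Phi_0=\Phi_{I,I}$ is the completely depolarizing channel. A \emph{letter} is one of the $15$ pairs $(P,Q)\ne(I,I)$; we call $P$ its input Pauli and $Q$ its output Pauli.

A \emph{word} $a$ assigns a letter $a_v$ to each $v$ in a set $\supp a\subseteq V$, and $(I,I)$ to the other locations. Its \emph{weight} is $|a|=|\supp a|$, and $a|_B$ is its restriction to $B$. Write $P_a$ and $Q_a$ for its input and output Pauli strings. The \emph{moments} of $\cP$ are its Pauli transfer matrix entries:
\begin{equation}
m(a)=2^{-M}\tr\big(Q_a\cP(P_a)\big),\qquad \cP=\sum_am(a)\bigotimes_{v\in V}\Phi_{a_v}.
\end{equation}
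We define the moments of any Hermiticity-preserving superoperator in the same way. They are real and bounded by its diamond norm. For a process, $m(\emptyset)=1$, and the moments of $\cP^U$ are the $m(a)$ with $\supp a\subseteq U$.

\subsection{Estimating the moments}

Let $|P,s\rangle$ be the eigenstate of $P\in\{X,Y,Z\}$ with eigenvalue $s$. In a \emph{Pauli experiment}, each location $v$ receives an independent uniform state $|P_v,s_v\rangle$, and its output is measured in an independent uniform basis $Q_v$, with outcome $s'_v$. Put $\chi_I=1$ and $\chi_{P'}(P,s)=3s\,\mathbf 1[P=P']$ for $P'\ne I$. For a letter $\lambda=(P',Q')$ and a record $\omega=(P,s,Q,s')$, put
\[
\chi_\lambda(\omega)=\chi_{P'}(P,s)\,\chi_{Q'}(Q,s').
\]

\begin{lemma}[Moment estimation]\label{lem:moments}
Let $\widetilde m(a)$ be the average of $\prod_{v\in\supp a}\chi_{a_v}(\omega_v)$ over $N=\lceil2\nu^{-2}\ln(60M/\delta)\rceil$ Pauli experiments, where $\nu,\delta\in(0,1)$. With probability at least $1-\delta$, every word satisfies $|\widetilde m(a)-m(a)|\le11^{|a|}\nu$.
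\end{lemma}

\begin{proof}
The average of $\chi_{P'}(P,s)|P,s\rangle\langle P,s|$ is $P'/2$. The average over $Q$ of $\sum_{s'}\chi_{Q'}(Q,s')|Q,s'\rangle\langle Q,s'|$ is $Q'$. So the estimator is unbiased. For $|a|=w$ it is bounded by $9^w$, and by Hoeffding's inequality the error exceeds $9^w\sqrt w\,\nu$ with probability at most $2(\delta/60M)^w$. There are at most $(15M)^w$ such words, and $\sum_{w\ge1}2(\delta/4)^w\le\delta$. Finally, $9^w\sqrt w\le11^w$.
\end{proof}

\section{Cumulants of a process}\label{sec:cumulants}

Let $\mathcal R$ be the commutative real algebra with a variable $z_{v,\lambda}$ for each location $v$ and letter $\lambda$, subject to
\[
z_{v,\lambda}z_{v,\lambda'}=0\qquad\text{for all }v,\lambda,\lambda'.
\]
The monomials $z^a=\prod_{v\in\supp a}z_{v,a_v}$ form a basis. We write $f(a)$ for the coefficient of $z^a$ in $f$. The norm $\norm f_1=\sum_a|f(a)|$ is submultiplicative.

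Elements with no constant term are nilpotent. Thus $\exp$ and $\log$ are finite sums, and they are mutually inverse maps between elements with constant term $0$ and elements with constant term $1$. They exchange sums and products as usual. If every monomial of $h$ involves the location $v$, then $h^2=0$ and $e^h=1+h$.

Let $\Op$ be the linear map with $\Op(z^a)=\bigotimes_{v\in V}\Phi_{a_v}$.

\begin{definition}[Cumulants]
The \emph{moment polynomial} of $\cP$ is $Z=\sum_am(a)z^a$, so that $\Op(Z)=\cP$. The \emph{cumulants} of $\cP$ are the coefficients of $\kappa=\log Z$. For $\hk\in\mathcal R$ with no constant term, put $\cP_{\hk}=\Op(e^{\hk})$.
\end{definition}

Comparing coefficients in $Z=e^\kappa$ gives the usual relation
\begin{equation}\label{eq:partition}
m(a)=\sum_{\pi}\ \prod_{B\in\pi}\kappa(a|_B),
\end{equation}
where $\pi$ ranges over the set partitions of $\supp a$. In particular, $\kappa(a)=m(a)$ when $|a|=1$.

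\begin{theorem}[Cumulants control the strategy norm]\label{thm:stability}
For every process $\cP$ and every $\hk\in\mathcal R$ with no constant term,
\[
\norm{\cP_{\hk}-\cP}_\str\le e^{\norm{\hk-\kappa}_1}-1 .
\]
In particular, if $\eps\le1$ and $\norm{\hk-\kappa}_{B_1}\le\eps/(2M)$, then $\norm{\cP_{\hk}-\cP}_\str\le\eps$.
\end{theorem}

\begin{proof}
Multiplication by $z^a$ kills the monomials that meet $\supp a$. Therefore
\[
\Op(z^aZ)=\cP^{V\setminus\supp a}\otimes\bigotimes_{v\in\supp a}\Phi_{a_v},
\]
which has strategy norm at most one by~\eqref{eq:hybrid}. Hence $\norm{\Op(fZ)}_\str\le\norm f_1$ for all $f\in\mathcal R$. Take $f=e^{\hk-\kappa}-1$. Then $fZ=e^{\hk}-Z$ and $\norm f_1\le e^{\norm{\hk-\kappa}_1}-1$. The last claim follows from $\norm{\hk-\kappa}_1\le M\norm{\hk-\kappa}_{B_1}$.
\end{proof}

Our algorithm needs only the following property of a process.

\begin{definition}[Summable process]
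Let $\theta\in(0,1)$ and $\Lambda\ge1$. A process is \emph{$(\theta,\Lambda)$-summable} if, for every $v\in V$,
\begin{equation}\label{eq:summable}
\sum_{a:\ v\in\supp a,\ |a|\ge2}\Lambda^{|a|}\,|\kappa(a)|^\theta\le1 .
\end{equation}
\end{definition}

For such a process all cumulants lie in $[-1,1]$, so $|\kappa(a)|\le|\kappa(a)|^\theta$.

\section{Series expansions}

We prove one criterion for summability and then apply it to our three settings.

\subsection{Cluster expansions}

Let $\Omega\supseteq V$ be a finite set of \emph{atoms}. Consider a finite set of \emph{faults}, where each fault $\phi$ \emph{occupies} a nonempty set $\Omega_\phi$ of at most $r$ atoms. For a set $F$ of faults, let $\Omega_F=\bigcup_{\phi\in F}\Omega_\phi$. Two faults are adjacent if they share an atom, and a \emph{cluster} is a nonempty connected set of faults.

For $|a|\ge2$, let $\len(a)$ be the least size of a cluster that occupies all of $\supp a$, or $\infty$ if there is none. For $|a|=1$, let $\len(a)=0$. We use the convention $\infty\cdot0=0$.

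\begin{lemma}[Cluster count]\label{lem:count}
Suppose $y_\phi\ge0$ and $\sum_{\phi:\,x\in\Omega_\phi}y_\phi\le\frac12(2/3)^r$ for every atom $x$. Then, for every atom $x$,
\[
\sum_{\text{clusters }\gamma:\ x\in\Omega_\gamma}\ \prod_{\phi\in\gamma}y_\phi\le\frac12 .
\]
\end{lemma}

\begin{proof}
Let $A_j$ be the maximum over $x$ of this sum restricted to $|\gamma|\le j$, so $A_0=0$. Given $\gamma$, remove a fault $\phi$ that occupies $x$. The remaining components occupy disjoint sets of atoms, and each meets $\Omega_\phi$. They can therefore be assigned to distinct atoms of $\Omega_\phi$. This gives $A_{j+1}\le\frac12(2/3)^r(1+A_j)^r$, and $A_j\le1/2$ follows by induction.
\end{proof}

\begin{definition}[Fault expansion]
A \emph{fault expansion} of $Z$ with weights $p_\phi\ge0$ is an identity
\begin{equation}\label{eq:fault}
Z=C\sum_F\ \prod_{\gamma\text{ a component of }F}W_\gamma\prod_{v\in V\setminus\Omega_F}(1+u_v),
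\end{equation}
where $F$ ranges over all sets of faults, $C$ is a scalar, and:
\begin{enumerate}
\item $u_v$ is a linear form in the variables at $v$, with coefficients in $[-1,1]$;
\item $W_\gamma\in\mathcal R$ involves only locations in $\Omega_\gamma$, and each of its coefficients has magnitude at most $\prod_{\phi\in\gamma}p_\phi$.
\end{enumerate}
\end{definition}

\begin{lemma}[Rare faults give summable cumulants]\label{lem:cluster}
Suppose $Z$ has a fault expansion such that, for every atom $x$,
\begin{equation}\label{eq:rare}
\sum_{\phi:\,x\in\Omega_\phi}p_\phi^\theta\le\tfrac14(768\Lambda)^{-r}.
\end{equation}
Then, for every $v\in V$,
\begin{equation}\label{eq:decay}
\sum_{a:\,v\in\supp a}\Lambda^{|a|}\,2^{\len(a)}\,|\kappa(a)-u_v(a)|^\theta\le1 .
\end{equation}
In particular, the process is $(\theta,\Lambda)$-summable.
\end{lemma}

\begin{proof}
\emph{A family of quasi-norms.} For $X\subseteq\Omega$, let $\len_X(a)$ be the least size of a set $F$ of faults such that every location in $\supp a\setminus X$ is occupied by a component of $F$ that also occupies an atom of $X$. Define
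\[
\norm f_X=\sum_a\Lambda^{|a|}\,2^{\len_X(a)}\,|f(a)|^\theta ,
\]
and write $\norm f_x$ when $X=\{x\}$. The function $t\mapsto t^\theta$ is subadditive, and $\len_X$ is subadditive under products of monomials. So $\norm\cdot_X$ is subadditive and submultiplicative, with $\norm1_X=1$. For a cluster $\gamma$ and an atom $x\in\Omega_\gamma$,
\begin{equation}\label{eq:reroot}
\norm f_{\Omega_\gamma}\le\norm f_x\le2^{|\gamma|}\norm f_{\Omega_\gamma},
\end{equation}
where the second inequality follows by adding $\gamma$ to $F$. If $\norm f_x\le1/2$, the geometric series converges coefficientwise, so $1+f$ is invertible and $\norm{(1+f)^{-1}}_x\le2$.

\emph{A polymer sum.} Put $\widetilde W_\gamma=W_\gamma\prod_{v\in\Omega_\gamma\cap V}(1-u_v)$. It involves at most $r|\gamma|$ locations. Each location contributes a factor $16$ to the number of monomials of $W_\gamma$, a factor at most $16$ from $1-u_v$, and a factor at most $\Lambda$ from the weight. Thus
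\begin{equation}\label{eq:weight}
\norm{\widetilde W_\gamma}_{\Omega_\gamma}\le\prod_{\phi\in\gamma}(256\Lambda)^rp_\phi^\theta .
\end{equation}
For $U\subseteq\Omega$, let $\Xi_U=\sum_\Gamma\prod_{\gamma\in\Gamma}\widetilde W_\gamma$, where $\Gamma$ ranges over the families of clusters that occupy pairwise disjoint subsets of $U$. Since $(1-u_v)(1+u_v)=1$, equation~\eqref{eq:fault} says that $Z=C\,\Xi_\Omega\prod_v(1+u_v)$.

\emph{The induction.} We claim that every $\Xi_U$ is invertible and that, for $x\in U$,
\[
\Xi_U=(1+f_{U,x})\,\Xi_{U\setminus x}\qquad\text{with}\qquad\norm{f_{U,x}}_x\le\tfrac12 .
\]
We induct on $|U|$, starting from $\Xi_\emptyset=1$. Separating the cluster that occupies $x$ gives
\[
f_{U,x}=\sum_{\gamma:\ x\in\Omega_\gamma\subseteq U}\widetilde W_\gamma\,\frac{\Xi_{U\setminus\Omega_\gamma}}{\Xi_{U\setminus x}} .
\]
Delete the atoms of $\Omega_\gamma\setminus x$ one at a time. This writes the ratio as a product of fewer than $r|\gamma|$ factors $(1+f_{U',x'})^{-1}$, with $x'\in\Omega_\gamma$ and $|U'|<|U|$. Each factor has $\norm\cdot_{\Omega_\gamma}\le2$. By~\eqref{eq:reroot} and~\eqref{eq:weight},
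\[
\norm{f_{U,x}}_x\le\sum_{\gamma:\,x\in\Omega_\gamma}\ \prod_{\phi\in\gamma}2(512\Lambda)^rp_\phi^\theta\le\frac12,
\]
where the last step uses~\eqref{eq:rare} and Lemma~\ref{lem:count}. This proves the claim.

\emph{The cumulants through $v$.} Write $f_{\Omega,v}=f_0+f_1$, where $f_1$ collects the monomials that involve $v$. Put $h=f_1(1+f_0)^{-1}$. Then $\norm h_v\le1$, and every monomial of $h$ involves $v$. Since $\Xi_{\Omega\setminus v}$ does not involve $v$, we have
\[
Z=Z'(1+u_v)(1+h)=Z'e^{u_v+h}
\]
for some $Z'$ that has constant term one and does not involve $v$. So the part of $\log Z$ that involves $v$ is $u_v+h$. For $v\in\supp a$ we have $\len_{\{v\}}(a)=\len(a)$, so $\norm h_v\le1$ is exactly~\eqref{eq:decay}.
\end{proof}

\subsection{Weakly coupled environments}

\begin{lemma}[Forgetting]\label{lem:forget}
Let $\ell\ge1$ be an integer. Over any interval of length at least $\ell\tmem$, the on-site evolution of a hidden site is within diamond distance $2^{-\ell}$ of a replacement channel.
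\end{lemma}

\begin{proof}
Write the evolutions over $\ell$ consecutive intervals of length $\tmem$ as $\mathcal E_i=\Pi_i+\Delta_i$, where $\Pi_i$ is a replacement channel and $\norm{\Delta_i}_\diamond\le1/2$. The outputs of $\Delta_i$ are traceless, so $\Pi_{i+1}\Delta_i=0$. Hence
\[
\mathcal E_\ell\cdots\mathcal E_1=\mathcal E_\ell\cdots\mathcal E_2\Pi_1+\Delta_\ell\cdots\Delta_1 .
\]
The first term is a replacement channel, and the second has norm at most $2^{-\ell}$. Further evolution preserves both properties.
\end{proof}

\begin{proposition}[Expansion at weak coupling]\label{prop:weak}
Let $c_0=\frac14(768\Lambda)^{-2k}$ and $\ell=\lceil\theta^{-1}\log_2(4/c_0)\rceil$. If a $k$-local system has
\[
\sigma_\theta\le c(k,\theta,\Lambda):=\frac{c_0}{8\ell},
\]
then its moment polynomial has a fault expansion satisfying~\eqref{eq:rare} with $r=2k$. In it, $1+u_v$ is the moment polynomial of the on-site evolution at the location $v$.
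\end{proposition}

\begin{proof}
\emph{Expanding the couplings.} Take the Dyson series of step $j$ around the on-site evolution. Let $\mathcal U_{j,E}$ be the sum of the terms in which the set of couplings that appear is exactly $E$. Equivalently, $\mathcal U_{j,E}$ is the sum over $E'\subseteq E$ of $(-1)^{|E\setminus E'|}$ times the propagator with only the couplings in $E'$ switched on.

The second description shows that $\mathcal U_{j,E}$ is a tensor product over the connected components of $E$, with on-site evolution on the untouched sites. On-site propagators are channels, so the first description bounds the diamond norm of the factor for a component $E_0$ by
\[
\prod_{e\in E_0}(e^{\tau g_e}-1)\le\prod_{e\in E_0}2\tau g_e .
\]
Here we used $\tau g_e\le1$, which follows from $\sigma_\theta\le1$.

\emph{Expanding the memory.} Group the steps into consecutive blocks $b=1,2,\dots$ of $L=\ell\lceil\tmem/\tau\rceil$ steps each; the last block may be shorter. By Lemma~\ref{lem:forget}, the on-site evolution of a hidden site $x$ over block $b$ is $\Pi_{x,b}+\Delta_{x,b}$, with $\Pi_{x,b}$ a replacement channel and $\norm{\Delta_{x,b}}_\diamond\le2^{-\ell}$. In the last block this evolution is followed by a trace, so there we may take any $\Pi_{x,b}$ and $\Delta_{x,b}=0$.

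Now expand each step $j$ as a sum over sets $E_j$. Whenever no coupling chosen in block $b$ touches $x$, also expand the evolution of $x$ over that block as $\Pi_{x,b}+\Delta_{x,b}$.

\emph{Atoms and faults.} The atoms are the locations and the pairs $(x,b)$ with $x$ hidden and $b\ge0$. The pair $(x,b)$ stands for the wire that carries $x$ at the end of block $b$, or at time zero if $b=0$. There are two kinds of fault.
\begin{itemize}
\item A \emph{coupling fault} records that $e\in E_j$. It occupies $(i,j)$ for each qubit $i\in e$. It also occupies $(x,b-1)$ and $(x,b)$ for each hidden $x\in e$, where $b$ is the block of step $j$. Its weight is $2\tau g_e$.
\item A \emph{memory fault} records the choice of $\Delta_{x,b}$. It occupies $(x,b-1)$ and $(x,b)$, and its weight is $2^{-\ell}$.
\end{itemize}
A set $F$ of faults indexes a term of the expansion unless, for some $x$ and $b$, it contains both the memory fault and a coupling fault touching $x$ in block $b$. Two such faults are adjacent. So we may sum over all $F$, setting $W_\gamma=0$ for clusters that contain such a pair.

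\emph{Factorization.} The term indexed by $F$ is a circuit. Each $\Pi_{x,b}$ cuts the world line of $x$: it traces out one wire and prepares a fixed state on the next. An unoccupied hidden wire therefore runs from a state to a trace, and contributes a factor one. A wire occupied by a component $\gamma$ has, at each end, either a part of $\gamma$, a fixed state, or a trace. This uses that the initial hidden state is a product. Distinct locations have separate inputs and outputs, so no qubit wire joins two steps.

The circuit is thus a tensor product of the on-site channels at the unoccupied locations and one superoperator $\mathcal W_\gamma$ on $\Omega_\gamma\cap V$ for each component $\gamma$. The map $\mathcal W_\gamma$ depends only on $\gamma$, preserves Hermiticity, and has diamond norm at most $\prod_{\phi\in\gamma}p_\phi$. Taking moment polynomials gives~\eqref{eq:fault} with $C=1$.

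Finally, a hidden atom is occupied only by faults from two blocks. So for every atom,
\[
\sum_\phi p_\phi^\theta\le2L\cdot\max_x\sum_{e\ni x}(2\tau g_e)^\theta+2\cdot2^{-\ell\theta}\le4\ell\sigma_\theta+\frac{c_0}2\le c_0 .\qedhere
\]
\end{proof}

\subsection{High-fidelity noise}

\begin{proposition}[Expansion at high fidelity]\label{prop:fidelity}
Suppose $\cP$ has dependency degree $d$, and each $\cP^{\{v\}}$ has process fidelity at least $1-p$ with some unitary. Then $Z$ has a fault expansion with $r=d+1$, at most two faults on each atom, and all weights equal to $4p^{1/(2d+2)}$.
\end{proposition}

\begin{proof}
Let $\rho$ be the Choi state of $\cP$, so that $m(a)=\tr(\rho\,(P_a^{\mathsf T}\otimes Q_a))$. Let $\psi_v$ be the rank-one Choi state of the unitary at $v$, and let $1+u_v$ be that unitary's moment polynomial. With $\psi_v^\perp=I-\psi_v$, the fidelity assumption says that $\tr(\rho\psi_v^\perp)\le p$.

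The coefficient of $z^a$ in $Z\prod_v(1-u_v)$ is
\[
m^\circ(a)=\tr\Big(\rho\bigotimes_{v\in\supp a}O_v\Big),\qquad O_v=P^{\mathsf T}\otimes Q-\tr\big(\psi_v(P^{\mathsf T}\otimes Q)\big)I\quad\text{for }a_v=(P,Q).
\]
Let $W_S=\sum_{\supp a=S}m^\circ(a)z^a$. Then $Z=\sum_{S\subseteq V}W_S\prod_{v\notin S}(1+u_v)$, and $W_S$ factorizes over the components of $S$ in the dependency graph. This has the form~\eqref{eq:fault}: the atoms are the vertices and edges of the graph, and there is one fault for each $v$, occupying $v$ and its incident edges.

It remains to bound $m^\circ(a)$. Put $\psi_S^\perp=\bigotimes_{v\in S}\psi_v^\perp$. Every set $S$ contains an independent set of size at least $|S|/(d+1)$, on which $\rho$ is a product state. Hence $\tr(\rho\psi_S^\perp)\le p^{|S|/(d+1)}$.

We have $\norm{O_v}\le2$ and $\psi_vO_v\psi_v=0$, so $O_v=\psi_v^\perp O_v+\psi_vO_v\psi_v^\perp$. This expands $m^\circ(a)$ into $2^{|a|}$ terms $\tr(\rho\,\psi_{S_1}^\perp O\,\psi_{S_2}^\perp)$, where $S_1,S_2$ partition $\supp a$ and $\norm O\le2^{|a|}$. By Cauchy--Schwarz, each term has magnitude at most
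\[
2^{|a|}\sqrt{\tr(\rho\psi_{S_1}^\perp)\tr(\rho\psi_{S_2}^\perp)}\le2^{|a|}p^{|a|/(2d+2)} .\qedhere
\]
\end{proof}

\subsection{High-temperature marginals}

We regard a state $\rho$ as the one-step process that discards its input and outputs $\rho$. Then $m(a)=\tr(Q_a\rho)$ if $P_a=I$, and $m(a)=0$ otherwise.

\begin{proposition}[Expansion at high temperature]\label{prop:gibbs}
Let $\rho$ be as in Theorem~\ref{thm:gibbs}, with $\beta\norm{H_e}\le1$ for all $e$. Then $Z$ has a fault expansion with $u_v=0$, in which the atoms are the sites and the faults are the terms $e$, with $\Omega_e=e$ and $p_e=2\beta\norm{H_e}$.
\end{proposition}

\begin{proof}
Put $G_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\exp(-\beta\sum_{e\in F'}H_e)$, so that $e^{-\beta H}=\sum_FG_F$. The operator $G_F$ is Hermitian and factorizes over the components of $F$. It is the sum of the Taylor terms that use exactly the terms in $F$, so $\norm{G_F}\le\prod_{e\in F}(e^{\beta\norm{H_e}}-1)\le\prod_{e\in F}p_e$. Writing $\overline{\tr}$ for the normalized trace, take $W_\gamma=\sum_{a:P_a=I}\overline{\tr}(Q_aG_\gamma)z^a$ and $C=1/\overline{\tr}(e^{-\beta H})$.
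\end{proof}

\section{Algorithm}

\subsection{The algorithm and guarantee}

The algorithm computes empirical cumulants and keeps those that exceed their statistical error. It takes a set $\mathcal C$ of candidate words, which serves only to reduce the runtime. One may always let $\mathcal C$ be the set of all nonempty words.

\begin{algo}[Learning cumulants]\label{alg}
The input is $\theta,\eps,\delta\in(0,1)$ and $\mathcal C$.
\begin{enumerate}
\item Set $\nu=\frac16(\eps/1082)^{1/(1-\theta)}$ and $\eta_w=2\cdot36^w\nu$. Let $w_{\max}$ be the largest integer $w$ with $\eta_w\le1$.
\item Perform $N=\lceil2\nu^{-2}\ln(60M/\delta)\rceil$ Pauli experiments.
\item For each $a\in\mathcal C$ with $|a|\le w_{\max}$, compute $\widetilde m(a|_B)$ for all $B\subseteq\supp a$. Solve~\eqref{eq:partition} with these moments to obtain $\widetilde\kappa(a)$.
\item Output $\hk(a)=\widetilde\kappa(a)$ for those words with $|\widetilde\kappa(a)|>2\eta_{|a|}$. All other entries of $\hk$ are zero.
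\end{enumerate}
\end{algo}

\begin{theorem}[Learning summable processes]\label{thm:learn}
Let $\cP$ be $(\theta,36)$-summable, and suppose that for every $v$,
\begin{equation}\label{eq:candidates}
\sum_{a\notin\mathcal C:\ v\in\supp a}|\kappa(a)|\le\eps/2 .
\end{equation}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies $\norm{\hk-\kappa}_{B_1}\le\eps$, has $|\hk(a)|\le2|\kappa(a)|$ for all $a$, and has at most $M(15+\nu^{-\theta})$ nonzero entries.
\end{theorem}

\subsection{Proof of correctness}

Assume throughout that the event of Lemma~\ref{lem:moments} holds. The explicit formula for a cumulant in terms of moments has factorially large coefficients. Summability lets us avoid that loss.

\begin{lemma}[Error of empirical cumulants]\label{lem:error}
If $|a|=w\le w_{\max}$, then $|\widetilde\kappa(a)-\kappa(a)|\le\eta_w$.
\end{lemma}

\begin{proof}
Let $Z_a$ and $\widetilde Z_a$ be the true and empirical moment polynomials, with all variables not in $z^a$ set to zero. This substitution is a ring homomorphism. So $\widetilde\kappa(a)-\kappa(a)$ is the coefficient of $z^a$ in $\log(1+h)$, where $h=(\widetilde Z_a-Z_a)Z_a^{-1}$.

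By Lemma~\ref{lem:moments}, $\norm{\widetilde Z_a-Z_a}_1\le\sum_{B\subseteq\supp a}11^{|B|}\nu=12^w\nu$. Next, order the locations and group the cumulants by their last location:
\[
Z_a^{-1}=\prod_{v\in\supp a}\Big(1-\sum_{B\subseteq\supp a:\ \max B=v}\kappa(a|_B)z^{a|_B}\Big).
\]
By~\eqref{eq:summable}, each factor has $\norm\cdot_1\le3$. Thus $\norm h_1\le36^w\nu\le1/2$, and $\norm{\log(1+h)}_1\le2\norm h_1\le\eta_w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $a\in\mathcal C$ have weight $w$. If $a$ is kept, then $|\kappa(a)|>\eta_w$ and the error is at most $\eta_w$. This gives $|\hk(a)|\le2|\kappa(a)|$. Since $\eta_w\ge\nu$, it also gives the bound on the number of entries, by~\eqref{eq:summable}.

If $a$ is dropped in step 4, the error is $|\kappa(a)|\le3\eta_w$. If $w>w_{\max}$, the error is $|\kappa(a)|\le1<\eta_w$. In all three cases,
\[
|\hk(a)-\kappa(a)|\le\min\{|\kappa(a)|,\,3\eta_w\}\le36^w|\kappa(a)|^\theta(6\nu)^{1-\theta}.
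\]
Sum this over the candidates that contain a location $v$. The $15$ words of weight one and the bound~\eqref{eq:summable} give a total of at most $(15\cdot36+1)(6\nu)^{1-\theta}=\eps/2$. The words outside $\mathcal C$ contribute at most $\eps/2$.
\end{proof}

\subsection{Sample and time complexity analysis}

The number of experiments is $N=O((1082/\eps)^{2/(1-\theta)}\log(M/\delta))$. To solve~\eqref{eq:partition}, fix $v\in\supp a$ and use the recursion
\[
\kappa(a)=m(a)-\sum_{B:\ v\in B\subsetneq\supp a}\kappa(a|_B)\,m(a|_{\supp a\setminus B}).
\]
Over all restrictions of $a$ this takes $O(3^{w_{\max}})=O(1/\nu)$ operations. So each candidate costs $\mathrm{poly}(N)$ operations. With no knowledge of the structure there are at most $(15M+1)^{w_{\max}}$ words to consider, which is $M^{O(\log(2/\eps))}$ for fixed $\theta$. Knowledge of the geometry shortens this list.

\begin{lemma}[Candidates from geometry]\label{lem:candidates}
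Suppose $Z$ has a fault expansion satisfying~\eqref{eq:rare}, the sets $\Omega_\phi$ are known, and each atom is occupied by at most $D$ faults. For constant $r$ and $D$, a set $\mathcal C$ of $M\cdot\mathrm{poly}(1/\eps)$ words satisfying~\eqref{eq:candidates} can be listed in time $\mathrm{poly}(M/\eps)$.
\end{lemma}

\begin{proof}
Let $j=\lceil\log_2(2/\eps)\rceil$ and $\mathcal C=\{a:\len(a)\le j\}$. Then~\eqref{eq:decay} implies~\eqref{eq:candidates}. Lemma~\ref{lem:count} with $y_\phi=(2/3)^r/(2D)$ shows that at most $(2D(3/2)^r)^j$ clusters of size at most $j$ occupy a given location. They can be listed by adding one fault at a time, and each supports at most $16^{rj}$ words.
\end{proof}

\subsection{Applications to specific settings}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=c(k,\theta,36)$. By Proposition~\ref{prop:weak} and Lemma~\ref{lem:cluster}, the process is $(\theta,36)$-summable. Theorem~\ref{thm:learn} gives item 1. Running the algorithm with accuracy $\eps/(2M)$ and applying Theorem~\ref{thm:stability} gives item 2. Item 3 holds by construction, and the general runtime was computed above.

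If a hypergraph of degree $d$ containing the couplings is known, give its unused edges weight zero. Each atom is then occupied by at most $2Ld+2=O(1)$ faults. The given bound on $\tmem/\tau$ leaves $O(1)$ possible block lengths $L$. We take the union of the corresponding lists from Lemma~\ref{lem:candidates}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Let $\mu=\lceil\tmem/\tau\rceil$. Then $\tau\le2\tmem/\mu$, so $\sigma_\theta\le d\mu^{1-\theta}(2g\tmem)^\theta$. Choose $\theta=1-1/\log_2(4\mu)$, which is at least $1/2$. If $2g\tmem\le1$, then $\sigma_\theta\le2d\sqrt{2g\tmem}$. Since $c(k,\theta,36)\ge c(k,1/2,36)$, the first claim holds with a threshold independent of $\mu$. For the second, choose $\theta$ with $2/(1-\theta)=2+\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fidelity}]
Choose $p$ so that $2(4p^{1/(2d+2)})^\theta\le\frac14(768\cdot36)^{-(d+1)}$. Proposition~\ref{prop:fidelity} and Lemma~\ref{lem:cluster} give summability. Now apply Theorems~\ref{thm:learn} and~\ref{thm:stability}, with Lemma~\ref{lem:candidates} when the graph is known.
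\end{proof}

\subsection{Simulating the learned process}

\begin{theorem}[Simulation]\label{thm:sim}
Fix $\theta,q\in(0,1)$. Suppose $\cP$ is $(\theta,72/q)$-summable and every $\cP^{\{v\}}$ has floor $q$. From a successful run of Algorithm~\ref{alg} with accuracy $\eps/(4M)$, one can compute in polynomial time a valid process $\widehat\cP$ with $\norm{\widehat\cP-\cP}_\str\le\eps$. It can be implemented in expected time $\mathrm{poly}(M/\eps)$ by single-qubit operations and classical feed-forward.
\end{theorem}

As elsewhere, we count arithmetic operations on real numbers. We first give the classical subroutine.

\begin{lemma}[Unbiased estimator for ratios]\label{lem:ratio}
Suppose we are given a list of nonempty words $a$ with real weights $x_a$ such that $\sum_{a:\,v\in\supp a}4^{|a|}|x_a|\le1/2$ for all $v$. Let $Y(U)$ be the sum of $\prod_ax_a$ over the families of listed words with pairwise disjoint supports in $U$. Then $Y(U)>0$, and $R(U,v)=Y(U\setminus v)/Y(U)$ lies in $(0,2]$ for $v\in U$. Moreover, $R(U,v)$ has an unbiased estimator with values in $[0,2]$ that runs in expected polynomial time.
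\end{lemma}

\begin{proof}
We have $Y(U)=Y(U\setminus v)+\sum_ax_aY(U\setminus\supp a)$, where the sum is over words with $v\in\supp a\subseteq U$. By induction on $|U|$,
\[
\Big|\frac{Y(U)}{Y(U\setminus v)}-1\Big|\le\sum_a2^{|a|-1}|x_a|\le\frac12 .
\]
This proves the first two claims. Dividing by $Y(U)$ instead gives
\begin{equation}\label{eq:recursion}
R(U,v)=1-\sum_ax_a\prod_{i=1}^{|a|}R\big(U\setminus\{v_1,\dots,v_{i-1}\},v_i\big),\qquad\supp a=\{v_1,\dots,v_{|a|}\}.
\end{equation}

The estimator picks the word $a$ with probability $2^{|a|}|x_a|$. It then returns $1-\mathrm{sign}(x_a)2^{-|a|}\prod_i\widetilde R_i$, where the $\widetilde R_i$ are independent recursive estimates of the factors in~\eqref{eq:recursion}. With the remaining probability it returns $1$. Its values lie in $[0,2]$. Each call makes on average at most $\sum_a|a|2^{|a|}|x_a|\le1/2$ further calls, so the expected total number of calls is at most two.

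The mean of the estimator satisfies~\eqref{eq:recursion}. On $[0,2]$-valued functions of $(U,v)$, the right side of~\eqref{eq:recursion} has Lipschitz constant at most $\sum_a|a|2^{|a|-1}|x_a|\le1/4$ in the maximum norm. So the solution is unique, and the mean is $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
At each location, replace the weight-one entries of $\hk$ by the moments of a channel $\cN_v$ with floor $q$ that is nearest to them in $\ell_1$ norm. This is a semidefinite program of constant size. The true marginal is feasible, so the error at most doubles. Put $\widehat\cP=\cP_{\hk}$. By Theorem~\ref{thm:stability}, $\norm{\widehat\cP-\cP}_\str\le\eps$. It remains to implement $\widehat\cP$.

\emph{A classical density.} At a location $v$, consider the instrument with outcomes $\bot$ and $\omega=(P,s,Q,s')$ given by
\[
\mathcal I_{v,\bot}=\cN_v-q\Phi_0,\qquad\mathcal I_{v,\omega}(\rho)=\frac q{18}\langle P,s|\rho|P,s\rangle\,|Q,s'\rangle\langle Q,s'| .
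\]
Set $\chi_\lambda(\bot)=0$. The identities in the proof of Lemma~\ref{lem:moments} give
\[
\sum_\omega\mathcal I_{v,\omega}=\cN_v,\qquad\sum_\omega q^{-1}\chi_\lambda(\omega)\,\mathcal I_{v,\omega}=\Phi_\lambda\quad\text{for every letter }\lambda,
\]
where the sums include $\bot$. For $|a|\ge2$, put $x_a(\omega)=\hk(a)\prod_{v\in\supp a}q^{-1}\chi_{a_v}(\omega_v)$.

Expanding $e^{\hk}$ writes $\widehat\cP$ as a sum over families of disjoint words of weight at least two, with $\cN_v$ at each uncovered location. Hence
\begin{equation}\label{eq:density}
\widehat\cP=\sum_{\omega}Y_\omega\bigotimes_v\mathcal I_{v,\omega_v},
\end{equation}
where $Y_\omega$ is the sum $Y(V)$ of Lemma~\ref{lem:ratio} for the weights $x_a(\omega)$. That lemma applies to these weights and to any sublist of them, because
\[
\sum_{a:\,v\in\supp a}4^{|a|}|x_a|\le2\sum_{a:\,v\in\supp a,\ |a|\ge2}(36/q)^{|a|}|\kappa(a)|\le\frac12 .
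\]

\emph{Causality.} Suppose that a nonempty word $a$ has only identity output Paulis in the last step that it meets. Then all outputs from that step onward are traced out, while some input of that step is traceless. So $m(a)=0$. Every partition in~\eqref{eq:partition} has a part that meets this step, so induction on $|a|$ gives $\kappa(a)=0$. For $|a|\ge2$ we also get $\hk(a)=0$, because $|\hk(a)|\le2|\kappa(a)|$.

Order the locations by step, and within a step by qubit. Let the \emph{head} of a word be its last location with a non-identity output Pauli. We have shown that every word with $x_a\ne0$ has a head, which lies in the last step that the word meets.

Let $Y_{<v}$ and $Y_{\le v}$ be the sums of Lemma~\ref{lem:ratio} for the words with head before $v$, and at or before $v$, respectively. Then $Y_\omega=\prod_vD_v$, where
\begin{equation}\label{eq:conditional}
D_v=\frac{Y_{\le v}(V)}{Y_{<v}(V)}=1+\sum_{a:\ \mathrm{head}(a)=v}x_a(\omega)\,\frac{Y_{<v}(V\setminus\supp a)}{Y_{<v}(V)} .
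\end{equation}
If $\omega_v=\bot$, then $D_v=1$. Otherwise, the ratios in the sum lie in $[0,2^{|a|}]$ and do not depend on $(Q_v,s'_v)$. Each $x_a$ in the sum has mean zero over uniform $(Q_v,s'_v)$. So $D_v\ge1/2$, and $D_v/6$ is a probability distribution on $(Q_v,s'_v)$. This distribution depends only on the preparations $(Q,s')$ at earlier locations, and on the values $\bot$ or $(P,s)$ at locations in the current and earlier steps.

\emph{The simulator.} In each step, do the following.
\begin{enumerate}
\item Flag each qubit independently with probability $q$. Apply the channel $(\cN_v-q\Phi_0)/(1-q)$ to each unflagged qubit.
\item Measure each flagged qubit in a uniformly random Pauli basis.
\item For each flagged location $v$ in order, draw $(Q_v,s'_v)$ from $D_v/6$ and output $|Q_v,s'_v\rangle$.
\end{enumerate}
This implements~\eqref{eq:density}. To carry out the third instruction, replace each ratio in the sum in~\eqref{eq:conditional} by a product of $|a|$ independent estimates from Lemma~\ref{lem:ratio}. The result is again six times a probability distribution, and its mean is $D_v$. So a draw from it has exactly the required law.
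\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sim-intro} and~\ref{thm:gibbs}]
Take $\Lambda=72/q$, with $q=1/2$ in the Gibbs case. For small enough constants, Proposition~\ref{prop:weak} or~\ref{prop:gibbs} gives an expansion satisfying~\eqref{eq:rare}. In both cases $1+u_v$ is the moment polynomial of a channel with floor $2q$, whose Choi state is therefore at least $2q\,I/4$.

By~\eqref{eq:decay}, the moments of $\cP^{\{v\}}$ differ from those of this channel by at most $1/\Lambda\le q$ in $\ell_1$ norm. The Choi operator of each $\Phi_\lambda$ has operator norm $1/4$. So the Choi state of $\cP^{\{v\}}$ is at least $q\,I/4$, which means that $\cP^{\{v\}}$ has floor $q$. Now apply Theorem~\ref{thm:sim}, with Lemma~\ref{lem:candidates} when the hypergraph is known. In the Gibbs case, run the simulator on any fixed input.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Exponential cost above the threshold}

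\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Hard instance.} Fix $y\in\{0,1\}^n$. There is one hidden site for each $i\in\mathbb Z_n$. It consists of qubits $c_i,o_i$ in the state $|0\rangle$ and maximally mixed qubits $r_i,s_i$. The system applies four layers of gates:
\begin{enumerate}
\item swap the visible qubit $i$ with $c_i$;
\item add $r_i\oplus s_i\cdot\mathbf 1[c_i\ne y_i]$ to $o_i$, modulo two;
\item add $r_{i+1}$ to $o_i$, modulo two;
\item swap $o_i$ with the visible qubit $i$.
\end{enumerate}
Each gate $G$ is a Hermitian unitary, and the gates of a layer act on disjoint qubits. The Hamiltonian $gG/2$ implements $G$ in time $\pi/g$, and its commutator has diamond norm at most $g$. The system is two-local and has degree three.

After time $4\pi/g$, switch off all Hamiltonians and reset each hidden site at rate $g$. Every interval of length $16/g$ then ends with at least $3/g$ of resetting. Since $2e^{-3}<1/2$, the system has memory time $16/g$. Call the resulting process $\cP_y$. Define $\cP_*$ in the same way, with $\mathbf 1[c_i\ne y_i]$ replaced by $1$.

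\emph{The processes are far apart.} After the third layer, the registers $c,r,s$ never influence the visible qubits. The two middle layers therefore amount to measuring $c$ and preparing a random string in $o$. The string $(r_i\oplus r_{i+1})_i$ is uniform among the strings of even parity. Under $\cP_y$, the register $o$ is thus a uniform even string if $c=y$, and a uniform string otherwise. Under $\cP_*$ it is always uniform.

The strategy that inputs $|y\rangle$, waits, and measures $Z^{\otimes n}$ has expectation $1$ under $\cP_y$ and $0$ under $\cP_*$. So $\norm{\cP_y-\cP_*}_\str\ge1$, and no hypothesis is within $1/3$ of both. The output distributions of a successful learner on these two processes must therefore be at total variation distance at least $1/3$.

\emph{The processes are hard to distinguish.} Consider a learner that makes at most $N$ runs, and record the measured string $c$ of each run. Whatever the learner does during the runs, the two experiments are identical until some recorded string equals $y$. The total variation distance is therefore at most the probability, under $\cP_*$, that $y$ is recorded. These probabilities sum to at most $N$ over all $y$. For some $y$ the distance is thus at most $N/2^n$, and $N\ge2^n/3$.
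\end{proof}

For $T=1$ these processes have dependency degree two. So the fidelity assumption in Theorem~\ref{thm:fidelity} cannot be dropped either.

\subsection{Quadratic cost for Pauli experiments}

\begin{proposition}
Let $\eps\le1/11$. Learning to error $\eps$ in strategy norm with probability $2/3$ requires at least $(M/80\eps)^2$ Pauli experiments, even for systems with no couplings.
\end{proposition}

\begin{proof}
Let $\vartheta=16\eps/M$. Let location $v$ apply the unitary $e^{-i\zeta_v\vartheta Z/2}$, for independent uniform signs $\zeta_v$. Suppose two sign patterns differ in $J$ places. A suitable GHZ input on those places gives outputs with overlap $\cos(J\vartheta)$. Since $J\vartheta\le\pi/2$, the two processes are at distance at least $2\sin(J\vartheta)\ge4J\vartheta/\pi$.

Rounding an $\eps$-accurate hypothesis to the nearest pattern therefore gives at most $\pi M/32<M/10$ wrong signs. Including the failure event, the expected number of wrong signs is at most $0.4M$.

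On the other hand, the data at different locations are independent. For any input, the outputs at $v$ under the two signs have overlap at least $\cos\vartheta$. After $N$ experiments, the two distributions of the data at $v$ are within total variation distance $\sqrt{1-\cos^{2N}\vartheta}\le\sqrt N\vartheta$. So each sign is wrong with probability at least $(1-\sqrt N\vartheta)/2$. Hence $\sqrt N\vartheta\ge1/5$.
\end{proof}

\subsection{Finding an unknown structure}

In \emph{$w$-sparse parity with noise}, one receives classical samples $\zeta\in\{\pm1\}^n$ and must find an unknown set $B$ of size $w\ge3$. The samples have density $1+\frac12\prod_{i\in B}\zeta_i$ with respect to the uniform distribution. For fixed $w$, the best known algorithms take time $n^{\Omega(w)}$; see~\cite{Valiant}.

\begin{proposition}
Fix any $g\tau>0$. Suppose an algorithm achieves item 1 of Theorem~\ref{thm:main} in time $\mathrm{poly}(n/\eps)$ for all three-local, degree-two systems with $T=1$, $\tmem=2\tau$ and couplings at most $g$, without knowing the hypergraph. Then $w$-sparse parity with noise has a quantum algorithm that runs in time $2^{O(w)}\mathrm{poly}(n)$.
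\end{proposition}

\begin{proof}
We realize $\zeta$ with independent hidden classical signs. For $i\notin B$, let $\zeta_i$ be a private uniform sign. For $B=\{i_1,\dots,i_w\}$, take uniform signs $r_1,\dots,r_w$ on separate hidden sites, and a sign $r'$ of mean $1/2$ on the same site as $r_1$. Set $\zeta_{i_j}=r_jr_{j+1}$ for $j<w$, and $\zeta_{i_w}=r_wr_1r'$. This gives the required distribution.

Let qubit $i$ undergo $Z$ jumps at rate $g/2$, conditioned on $\zeta_i=1$. These couplings are three-local, have degree two, and have diamond norm at most $g$. A fast reset of the hidden sites after time $\tau$ gives $\tmem=2\tau$. One run of the process can be simulated from one sample $\zeta$.

Each moment has the form $\mathbb E\prod_{i\in\supp a}f_{a_i}(\zeta_i)$ for affine functions $f_\lambda$. For the letter $(X,X)$, the function is $1-p(1+\zeta_i)/2$, where $p=1-e^{-g\tau}$. So a cumulant of weight at least two is a multiple of the joint cumulant of the signs on its support. That joint cumulant is $1/2$ on $B$ and zero on every other set.

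The word with $(X,X)$ throughout $B$ thus has a cumulant of magnitude $(p/2)^w/2$. Run the algorithm with $\eps=(p/2)^w/5$. Its largest entry of weight at least two then has support $B$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGP} P. Aliferis, D. Gottesman, J. Preskill. Quantum accuracy threshold for concatenated distance-3 codes. \emph{Quantum Inf. Comput.}, 2006.
\bibitem{AJ} K. Anand, M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM J. Comput.}, 2022.
\bibitem{Arad} I. Arad, Z. Chen, N. Guo, P. Rebentrost, Z. Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535.
\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra, E. Tang. High-temperature Gibbs states are unentangled and efficiently preparable. \emph{FOCS}, 2024.
\bibitem{BKM} G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. \emph{STOC}, 2019.
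\bibitem{ChenYu} Z. Chen, Z. Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610.
\bibitem{CDP} G. Chiribella, G. M. D'Ariano, P. Perinotti. Theoretical framework for quantum networks. \emph{Phys. Rev. A}, 2009.
\bibitem{Dobrushin} R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. In \emph{Topics in Statistical and Theoretical Physics}, AMS, 1996.
\bibitem{DJ} D. Donoho, I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields}, 1994.
\bibitem{FKN} U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. \emph{STOC}, 1994.
\bibitem{FW} S. Flammia, J. Wallman. Efficient estimation of Pauli channels. \emph{ACM Trans. Quantum Comput.}, 2020.
\bibitem{Govia} L. Govia, G. Ribeill, D. Rist\`e, M. Ware, H. Krovi. Bootstrapping quantum process tomography via a perturbative ansatz. \emph{Nat. Commun.}, 2020.
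\bibitem{GW} G. Gutoski, J. Watrous. Toward a general theory of quantum games. \emph{STOC}, 2007.
\bibitem{HKT} J. Haah, R. Kothari, E. Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. \emph{Nat. Phys.}, 2024.
\bibitem{Hu} F. Hu et al. Learning and generating mixed states prepared by shallow channel circuits. arXiv:2604.01197.
\bibitem{HKP} H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nat. Phys.}, 2020.
\bibitem{Huang} H.-Y. Huang et al. Learning shallow quantum circuits. \emph{STOC}, 2024.
\bibitem{Ivashkov} P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu, S. Yelin. Ansatz-free learning of Lindbladian dynamics in situ. arXiv:2603.05492.
\bibitem{Kubo} R. Kubo. Generalized cumulant expansion method. \emph{J. Phys. Soc. Japan}, 1962.
\bibitem{LLC} R. Levy, D. Luo, B. Clark. Classical shadows for quantum process tomography on near-term quantum computers. arXiv:2110.02965.
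\bibitem{LTW} L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.
\bibitem{LW} Z. Liu, D. Wild. Efficiently learning global quantum channels with local tomography. arXiv:2603.07037.
\bibitem{LSA} I. Luchnikov, M. Sonner, D. Abanin. Scalable tomography of many-body quantum environments with low temporal entanglement. arXiv:2406.18458.
\bibitem{Mobus} T. M\"obus, T. Bergamaschi, D. Stilck Fran\c ca, C. Rouz\'e. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652.
\bibitem{MECT} J. Monta\~n\`a-L\'opez, A. Elben, J. Choi, R. Trivedi. Efficiently learning non-Markovian noise in many-body quantum simulators. arXiv:2511.16772.
\bibitem{Pollock} F. Pollock, C. Rodr\'iguez-Rosario, T. Frauenheim, M. Paternostro, K. Modi. Non-Markovian quantum processes: complete framework and efficient characterization. \emph{Phys. Rev. A}, 2018.
\bibitem{Raza} A. Raza, M. Caro, J. Eisert, S. Khatri. Online learning of quantum processes. arXiv:2406.04250.
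\bibitem{RSF} C. Rouz\'e, D. Stilck Fran\c ca. Efficient learning of the structure and parameters of local Pauli noise channels. arXiv:2307.02959.
\bibitem{Ruelle} D. Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.
\bibitem{Setiawan} F. Setiawan, A. Gramolin, E. Matekole, H. Krovi, J. Taylor. Accurate and honest approximation of correlated qubit noise. arXiv:2311.09305.
\bibitem{SF24} D. Stilck Fran\c ca, L. Markovich, V. Dobrovitski, A. Werner, J. Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. \emph{Nat. Commun.}, 2024.
\bibitem{SF25} D. Stilck Fran\c ca, T. M\"obus, C. Rouz\'e, A. Werner. Learning and certification of local time-dependent quantum dynamics and noise. Preprint, 2025.
\bibitem{Valiant} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 2015.
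\bibitem{vK} N. G. van Kampen. A cumulant expansion for stochastic linear differential equations. \emph{Physica}, 1974.
\bibitem{White} G. White, L. Hollenberg, C. Hill, K. Modi. Practical learning of multi-time statistics in open quantum systems. arXiv:2412.17862.
\end{thebibliography}

\end{document}
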